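# Exact Worst-Case Snapshot Thresholds for Localizing More Sources Than Sensors via Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Balkan, Kreutz-Delgado and Makeig proved that sparse Bayesian learning (M-SBL) localizes $k\ge M$ sources with $M$ sensors, provided that there is no noise, the sources are exactly orthogonal, and the dictionary obeys a rank condition. We remove the first two assumptions, replace the third by a necessary one, and determine the worst-case number of snapshots, including its leading constant. Let $d$ be the dimension spanned by the outer products of the atoms, and let $\mu$ be the relative distance from the true covariance to a mislocalized one. Up to lower-order terms, $d/(2\mu^2)$ snapshots make the M-SBL iteration recover the support from every positive initialization, and $d$ snapshots make the stationary covariance unique. Both statements hold for every dictionary. Explicit dictionaries show that neither constant can be lowered.**

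***Index Terms*—Sparse Bayesian learning, source localization, sample complexity, local minima**

## I. Introduction

Many localization problems in array processing and brain imaging take the jointly-sparse form
$$Y=AX+\Omega. \tag{1}$$
Here $A=[a_1\dots a_N]\in\mathbb R^{M\times N}$ is a known dictionary of nonzero atoms, $X\in\mathbb R^{N\times L}$ holds $L$ snapshots of the sources, and $\Omega$ is noise. The task is to find the set $S$ of the $k$ nonzero rows of $X$, where $1\le k<N$.

Let $f(A)$ have columns $\mathrm{vech}(a_ia_i^T)$. Extending work of Wipf and Rao [2], [3], Balkan, Kreutz-Delgado and Makeig [1] showed that noiseless M-SBL recovers $S$, even for $k\ge M$, if (i) $X_SX_S^T$ is diagonal and (ii) $\operatorname{rank}f(A)=N$. Independent continuous sources violate (i) almost surely, and (ii) forces $N\le M(M+1)/2$.

Later work addressed these restrictions mainly through global optima. Finite-sample guarantees were proved for sparsity-constrained likelihood maximization [4], [5]. Without that constraint, [6] characterizes consistency as $L\to\infty$. Reference [7] proves robustness of the global minimizer, and notes that an algorithm may stop at another stationary point. For general linear covariance models, [8] studies the region where the likelihood is concave. For Toeplitz models, [9] shows that the stationary point is unique when the sampling error is small.

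In this paper we treat every stationary point of the M-SBL cost, for every dictionary, power profile and noise level. Our conditions involve two numbers. The first is $d=\operatorname{rank}f(A)$, which may be far below $N$. The second is a margin $\mu$, which must be positive for recovery to be guaranteed even from exact covariances.

Section II reviews M-SBL. Section III proves the recovery theorem. Section IV shows that its constants are optimal, and Section V concludes.

## II. M-SBL

Put $\Sigma(\gamma)=A\operatorname{diag}(\gamma)A^T+\sigma^2I$, with $\sigma\ge0$ known, and $R=YY^T/L$. M-SBL minimizes
$$\mathcal L(\gamma)=\ell(\Sigma(\gamma)),\qquad \ell(\Sigma)=\log|\Sigma|+\operatorname{tr}(R\Sigma^{-1}), \tag{2}$$
over $\gamma\ge0$ with $\Sigma(\gamma)\succ0$. The partial derivatives are $p_i-q_i$, where $p_i=a_i^T\Sigma^{-1}a_i$ and $q_i=a_i^T\Sigma^{-1}R\Sigma^{-1}a_i$. Thus $\gamma$ is *stationary* if $q_i\le p_i$ for all $i$, with equality where $\gamma_i>0$. The update used in [1], taken from [3], is
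$$\gamma_i^+=\gamma_i\sqrt{q_i/p_i}. \tag{3}$$
As in the experiments of [1], the estimated support consists of the $k$ largest entries. We say that $\gamma$ *localizes* if $\min_{i\in S}\gamma_i>\max_{j\notin S}\gamma_j$.

**Lemma 1.** If $R\succ0$, then $\mathcal L$ has compact sublevel sets, and (3) converges to a stationary point from every positive initialization.

*Proof.* The function $\ell$ diverges when $\Sigma$ becomes singular or unbounded. This gives compactness, and on a sublevel set all $p_i,q_i$ lie between positive constants.

Bound $\log|\Sigma|$ by its tangent. Bound the trace using $y^T\Sigma(\gamma')^{-1}y=\min_{Ax+\sigma z=y}(\sum_i x_i^2/\gamma_i'+\|z\|^2)$, evaluated at the minimizer for $\gamma$. This gives
$$\mathcal L(\gamma^+)-\mathcal L(\gamma)\le\sum_i\Big[p_i(\gamma_i^+-\gamma_i)+q_i\Big(\frac{\gamma_i^2}{\gamma_i^+}-\gamma_i\Big)\Big]=-\sum_i\gamma_i(\sqrt{p_i}-\sqrt{q_i})^2 .$$
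In the variables $s_i=\sqrt{\gamma_i}$, the analytic function $g(s)=\mathcal L(\gamma)$ therefore satisfies $g(s)-g(s^+)\ge c\|\nabla g(s)\|\,\|s^+-s\|$.

We now follow [10]. If $g$ reaches its limit $g_\infty$, the iteration stops. Otherwise the Łojasiewicz inequality gives $(g-g_\infty)^\theta\le C\|\nabla g\|$ near the limit set, for some $\theta\in(0,1)$. Each step length is then bounded by a constant times the decrease of $(g-g_\infty)^{1-\theta}$, so the iterates converge. At the limit, $\gamma_i>0$ forces $q_i=p_i$, and $q_i>p_i$ would make $\gamma_i$ grow geometrically. □

## III. Analysis

Let $\gamma^\circ$ be the vector of true source powers, with support $S$. We assume $\Sigma_0=\Sigma(\gamma^\circ)\succ0$, which holds if $\sigma>0$ or $\operatorname{rank}A_S=M$. Applying $\Sigma_0^{-1/2}$ to the whole model shifts (2) by a constant and leaves (3) unchanged. We work in these coordinates, so $\Sigma_0=I$.

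Let $V=\operatorname{span}\{a_ia_i^T\}$, which has dimension $d$. Within the symmetric matrices, let $P$ and $P^\perp$ project onto $V$ and its orthogonal complement. Write
$$E=R-I,\qquad \Phi=PE,\qquad \Delta=\Sigma-I,\qquad K=\Sigma^{-1},\qquad D=K-I .$$
The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### A. Local Minima

For $G\in V$, set $H=K^{1/2}GK^{1/2}$ and $F=K^{1/2}EK^{1/2}$. Differentiation at $\Sigma$ gives
$$\ell'[G]=-\langle D+F,H\rangle,\qquad \ell''[G,G]=\operatorname{tr}\big((I+2D+2F)H^2\big). \tag{4}$$
As in [1], [3], we perturb toward the true covariance. Call $\Sigma\succ0$ *admissible* if $\Delta\in V$ and $\ell'[I-\Sigma]\ge0$. Every stationary covariance is admissible. Since $G=I-\Sigma$ gives $H=D$, admissibility implies
$$(1-\|E\|)\,\|D\|_F^2\le-\langle E,D\rangle. \tag{5}$$

Say that $E$ is *$(\rho,\delta)$-small* if $\|\Phi\|_F\le\rho$, $\|E\|\le\delta<1/7$, and every symmetric $W$ satisfies
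$$|\langle E,P^\perp W\rangle|\le\delta\sqrt{\operatorname{rank}W}\,\|P^\perp W\|_F. \tag{6}$$
Taking $W$ of rank one shows that $\|P^\perp E\|\le\delta$, and hence $\|\Phi\|\le2\delta$.

**Lemma 2.** If $E$ is $(\rho,\delta)$-small and $\Sigma$ is admissible, then $(1-7\delta)\|D\|_F^2\le-\langle\Phi,D\rangle$. Consequently, for every symmetric $B$,
$$(1-7\delta)\,|\langle B,D\rangle|\le\tfrac12\rho\|B\|_F+\tfrac12|\langle\Phi,B\rangle|. \tag{7}$$
In particular, $\|D\|_F\le\rho/(1-7\delta)$ and $\|D\|\le(\rho/2+\delta)/(1-7\delta)$.

*Proof.* Let $x=\|D\|_F$, and let $t_i$ be the eigenvalues of $D$. Those of $D+\Delta$ are $t_i^2/(1+t_i)$. Split $D+\Delta=W_1+W_2$ according to whether $t_i\ge-1/2$ or not. Then $W_1$ has nuclear norm at most $2x^2$, and $W_2$ has rank at most $4x^2$. Also $P^\perp W_2=P^\perp(D-W_1)$ and $\|D-W_1\|_F\le2x$. Therefore
$$|\langle P^\perp E,D\rangle|=|\langle P^\perp E,W_1+W_2\rangle|\le2\delta x^2+4\delta x^2 .$$
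Together with (5), this proves the first claim. Completing the square gives $\|(1-7\delta)D+\Phi/2\|_F\le\rho/2$, which implies the rest. □

The next lemma applies even at points where $\ell$ is not convex.

**Lemma 3.** For each $\rho<\sqrt2$ there is $\delta_0(\rho)>0$ with the following property. Let $E$ be $(\rho,\delta)$-small with $\delta\le\delta_0$, and let $\Sigma$ be admissible. Then every nonzero $G\in V$ with $\ell'[G]=0$ has $\ell''[G,G]>0$.

*Proof.* Suppose there are counterexamples, in any dimensions, with $\delta\to0$ and $\|H\|_F=1$. By Lemma 2, $\|D\|_F$ is bounded and $\|D\|$ stays away from $1$. So $K^{\pm1/2}-I$ have bounded Frobenius norm, and $G-H$ and $K^{1/2}HK^{1/2}-H$ have bounded nuclear norm. Since $\langle E,G\rangle=\langle\Phi,G\rangle$, it follows that $\langle F,H\rangle=\langle\Phi,H\rangle+o(1)$.

Put $Z=D+\Phi$, and choose a basis in which $Z=\operatorname{diag}(z_1\le z_2\le\cdots)$. By (4) and Lemma 2,
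$$\sum_iz_iH_{ii}=o(1),\qquad \sum_{i,j}(1+z_i+z_j)H_{ij}^2\le o(1),\qquad \sum_iz_i^2\le\sum_iz_i\Phi_{ii}+o(1). \tag{8}$$
The middle relation gives $z_1\le-1/2+o(1)$. Divide the indices $i\ge2$ into $J=\{i:|z_i|>\sqrt\delta\}$ and its complement $J'$. Along a subsequence, the following converge:
$$-z_1\to a,\quad \|z_J\|\to b,\quad \|z_{J'}\|\to c,\quad |H_{11}|\to h,\quad \|(H_{ii})_{J}\|\to v,\quad \|(H_{ii})_{J'}\|\to w .$$

Since $|\Phi_{ii}|\le2\delta$, the indices in $J\cup\{1\}$ contribute $O(\sqrt\delta)$ to the last sum in (8). Thus $a^2+b^2+c^2\le\rho c$, and so
$$a^2+b^2\le\rho^2/4<1/2,\qquad 2a^2+2b^2+c^2\le\rho^2<2. \tag{9}$$
As $a\ge1/2$, we get $b<1/2$ and $a+b<1$.

Every weight $1+z_i+z_j$ with $(i,j)\ne(1,1)$ is at least $1-a-b-o(1)$. The middle relation in (8) therefore gives $h>0$ and $(1-2b)v^2+w^2\le(2a-1)h^2$. The first gives $ah\le bv+cw$. By Cauchy–Schwarz,
$$a^2\le(2a-1)\Big(\frac{b^2}{1-2b}+c^2\Big).$$
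Put $x=2a-1$, $y=1-2b$ and $t=y-x$. All three are positive, and $c^2\ge a^2/x-b^2/y$. Expanding, and applying the arithmetic-geometric mean inequality to the bracket, we obtain
$$2a^2+2b^2+c^2-2\ \ge\ \Big(\frac t{4xy}+\frac{t^2}2+xy\Big)-\frac{5t}4\ \ge\ \frac t4>0 .$$
This contradicts (9). □

We pass from local to global by a connectedness argument, in the spirit of [11].

**Lemma 4.** If $E$ is as in Lemma 3, all stationary points have the same covariance.

*Proof.* Let $\mathcal T$ be the convex hull of $I$ and two stationary covariances. Both remain stationary for $\ell$ on $\mathcal T$, and every stationary point $\Sigma$ on $\mathcal T$ is admissible.

Suppose $\Sigma+t_jG_j\in\mathcal T$, with $t_j\downarrow0$ and unit directions $G_j\to G$. Suppose each of these points is stationary or has cost at most $\ell(\Sigma)$. Since $\ell'[G_j]\ge0$, Taylor expansion gives $\ell'[G]=0$ and $\ell''[G,G]\le0$, contrary to Lemma 3. So the stationary points on $\mathcal T$ are isolated strict local minima, and there are finitely many.

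Projected gradient descent on $\mathcal T$ with a small fixed step is a continuous map whose fixed points are these minima. Each step lowers $\ell$ by at least a constant times its squared length, so every orbit converges to one of them. Each minimum has arbitrarily small invariant neighborhoods, cut out by sublevel sets, so its basin is open. The basins partition the connected set $\mathcal T$, so there is only one. □

### B. Exact Support Recovery Conditions

**Definition.** In the original coordinates, the *margin* is
$$\mu=\min\big\{\|\Sigma_0^{-1/2}\Sigma(\gamma)\Sigma_0^{-1/2}-I\|_F:\ \gamma\ge0\text{ does not localize}\big\}.$$
The minimum is attained, because these matrices form a finite union of polyhedra. Deleting one source shows that $\mu\le\min_{i\in S}\gamma_i^\circ a_i^T\Sigma_0^{-1}a_i\le\min(1,M/k)$.

**Theorem 1.** Let the entries of $X_S$ and $\Omega$ be independent and centered, with variance $\gamma_i^\circ$ for source $i$ and $\sigma^2$ for the noise. Let each have sub-Gaussian norm at most $\kappa$ times its standard deviation. For $\varepsilon\in(0,1)$ and $u\ge M+\log N$, put
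$$n=(1+\varepsilon)d+C_0u,$$
where $C_0$ depends only on $\varepsilon$ and $\kappa$. The following hold with probability at least $1-1/u$, and at least $1-e^{-u}$ if $u\ge d$.

(a) If $\mu>0$ and $L>\frac n2\big(1+\frac1\mu\big)^2$, every stationary point localizes.

(b) If $L\ge n$, all stationary points have the same covariance and are global minima.

In either case, (3) converges to such a point from every positive initialization.

*Proof.* Since $\mu\le1$, both cases have $L\ge n$. Below, $c,C,C_1$ depend only on $\kappa$.

A whitened snapshot is $y_t=Uz_t$, where $UU^T=I$ and $z_t$ has independent standardized entries. Apply the Hanson–Wright inequality [12] to $I_L\otimes U^TBU$. For fixed symmetric $B$ it gives
$$\Pr(|\langle E,B\rangle|>s)\le2\exp\big(-cL\min\{s^2/\|B\|_F^2,\ s/\|B\|\}\big). \tag{10}$$

*Step 1: fixed directions.* A $1/4$-net of the unit sphere with $9^M$ points gives $\|E\|\le C\sqrt{u/L}$.

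Suppose $\mu>0$. For $i\in S$ and $j\notin S$, the convex set $\{\Sigma(\gamma)-I:\gamma\ge0,\ \gamma_i\le\gamma_j\}$ is at distance at least $\mu$ from zero. Normalizing its nearest point gives a deterministic $B_{ij}\in V$, with $\|B_{ij}\|_F=1$, such that
$$\gamma_i\le\gamma_j\quad\Longrightarrow\quad\langle B_{ij},\Delta\rangle\ge\mu. \tag{11}$$
By (10), $\max_{i,j}|\langle E,B_{ij}\rangle|\le C\sqrt{u/L}$. The bounds of this step fail with probability at most $e^{-u}/3$.

*Step 2: the size of $\Phi$.* Write $L\Phi=\sum_t\xi_t$ with $\xi_t=P(y_ty_t^T-I)$, and let $U_i$ be the columns of $U$. For unit $B\in V$,
$$\mathbb E\langle\xi_t,B\rangle^2\le2+C\sum_i\langle B,U_iU_i^T\rangle^2,\qquad \mathbb E\langle\xi_t,B\rangle^4\le C .$$
Sum over an orthonormal basis of $V$ and use $\sum_i\|U_i\|^4\le M$. This yields $\mathbb E\|\xi_t\|_F^2\le2d+CM$. The fourth-moment bound yields $\mathbb E\|\xi_t\|_F^4\le Cd^2$ and $\mathbb E\langle\xi_s,\xi_t\rangle^2\le Cd$ for $s\ne t$.

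The variables $\langle\xi_s,\xi_t\rangle$, $s\le t$, are uncorrelated. So $L\|\Phi\|_F^2$ has variance at most $C(d^2/L+d)\le Cd$. By Chebyshev's inequality,
$$\|\Phi\|_F\le(\sqrt{2d}+C\sqrt u)/\sqrt L$$
except with probability $1/(3u)$. If $u\ge d$, then (10) and a $1/2$-net of the unit sphere of $V$ give the same bound except with probability $e^{-u}/3$.

*Step 3: condition (6).* Let $\mathcal U_r$ consist of the unit-norm matrices $P^\perp W$ with $\operatorname{rank}W\le r$. We bound its packing number by Dudley's random sampling argument [13]; see [14] for related covering bounds.

Take $\Lambda$ points of $\mathcal U_r$ at mutual distance at least $1/4$. A Gaussian hyperplane separates a given pair with probability at least $1/(4\pi)$. With $p=2rM$, some $q=p+\lceil8\pi\log\Lambda\rceil$ hyperplanes therefore give all the points distinct strict sign patterns. Writing $W=W_1W_2^T+W_2W_1^T$ with $M\times r$ factors, these are signs of quadratic polynomials in $p$ variables. By Warren's theorem [15], $q\ge p$ such polynomials have at most $(8eq/p)^p$ strict sign patterns. Hence $\log\Lambda\le CrM$, and $\mathcal U_r$ has a $1/4$-net of size $e^{CrM}$.

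Split each net point into the part carrying its $r$ eigenvalues of largest modulus and a remainder. The first part has inner product at most $\sqrt r\|E\|$ with $E$. The remainder has operator norm at most $r^{-1/2}$. By (10), its inner product exceeds $C\sqrt{ru/L}$ with probability at most $2e^{-cCru}$. For large $C$, these probabilities sum to at most $e^{-u}/3$ over all nets and all $r\ge1$.

Let $\omega_r=\sup_{B\in\mathcal U_r}|\langle E,B\rangle|$. A difference of two points of $\mathcal U_r$ is a multiple of a point of $\mathcal U_{2r}$, so
$$\omega_r\le C\sqrt{ru/L}+\omega_{2r}/4 .$$
Divide by $\sqrt r$ and take the supremum over $r$, which is finite. This gives $\omega_r\le C\sqrt{ru/L}$ for all $r$.

*Step 4: conclusion.* We have shown that $E$ is $(\rho,\delta)$-small with $\delta=C_1\sqrt{u/L}$ and $\rho=\sqrt{2d/L}+\delta$, and that $|\langle\Phi,B_{ij}\rangle|\le\delta$. Let $\theta^2=(1+\varepsilon/2)/(1+\varepsilon)$. For large $C_0$,
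$$\rho+6\delta\le\theta\sqrt{2n/L},\qquad 1-7\delta\ge\theta,\qquad \delta\le\delta_0(\theta\sqrt2).$$
Lemmas 1 and 4 now give (b) and the convergence claim.

For (a), let $\tau=(\rho/2+3\delta)/(1-7\delta)\le\sqrt{n/(2L)}$. At a stationary point, Lemma 2 gives $\|\Sigma\|\le1/(1-\tau)$ and $\|\Delta\|_F\le2\tau/(1-\tau)$. Put $B=(\Sigma B_{ij}+B_{ij}\Sigma)/2$. Then $\langle B,D\rangle=-\langle B_{ij},\Delta\rangle$ and $\|B\|_F\le1/(1-\tau)$. The nuclear norm of $B-B_{ij}$ is at most $\|\Delta\|_F$, so $|\langle\Phi,B\rangle|\le6\delta/(1-\tau)$. By (7),
$$\langle B_{ij},\Delta\rangle\le\frac{\tau}{1-\tau}<\mu .$$
By (11), $\gamma_i>\gamma_j$ for all $i\in S$ and $j\notin S$. □

### C. Remarks

The condition $\mu>0$ is necessary. If $\mu=0$ and $R=\Sigma_0$, some global minimum does not localize. Condition (ii) implies $\mu>0$, and so does the weaker requirement that $\gamma^\circ$ be the only nonnegative solution of $\Sigma(\gamma)=\Sigma_0$; compare [6].

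There is also a deterministic statement. If $\|E\|_F<1/2$, then (5) shows that every stationary point satisfies
$$\|D\|_F\le\frac{\|E\|_F}{1-\|E\|_F},\qquad \|\Delta\|_F\le\frac{\|E\|_F}{1-2\|E\|_F}. \tag{12}$$
A bound of this kind is used for Toeplitz models in [9]. So every stationary point localizes when $\|E\|_F<\mu/(1+2\mu)$. Without noise, take $\gamma^\circ$ to be the sample powers. Then (i) gives $E=0$ and (ii) gives $\gamma=\gamma^\circ$, which recovers the theorem of [1] for $k\ge M$.

When $M+\log N=o(d)$ and $\mu\to0$, the two thresholds of Theorem 1 are $(1+o(1))\,d/(2\mu^2)$ and $(1+o(1))\,d$. The condition $\mu\to0$ is automatic when $k/M\to\infty$.

## IV. Worst-Case Dictionaries

### A. Tightness of the Theorem

**Theorem 2.** Fix $\alpha\in(0,1)$ and let $\bar d=M(M+1)/2$, so that $\bar d\ge d$. Each statement below holds, with probability tending to one, along some sequence of noiseless instances with independent Gaussian sources, $k\ge M\to\infty$, $\mu>0$ and $\log N=O(M\log M)$.

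(a) We have $\mu\to0$ and $L\ge\alpha\bar d/(2\mu^2)$, yet every stationary point gives zero power to an active source.

(b) The same failure occurs with $L\ge\alpha\bar d/(\pi\mu^2)$ and a dictionary satisfying (ii).

(c) We have $L\ge\alpha\bar d$, yet there are two local minima with different covariances.

*Proof.* It suffices to obtain $\alpha-o(1)$ in place of $\alpha$. Each construction has $\Sigma_0=I$, $M\in\{m+1,m+2\}$, and $L$ at least of order $m^2$. Let $\rho\sim m/\sqrt L$. With probability tending to one, uniformly in $j$ and $l$,
$$\|E\|=O(\rho/\sqrt m),\qquad |E_{jl}|=O(\rho\sqrt{\log m}/m),\qquad \|Ee_j\|\sim\rho/\sqrt m. \tag{13}$$
The first two estimates follow from (10). For the third, given row $j$ of $Y$, the entries $E_{jl}$ with $l\ne j$ are independent $\mathcal N(0,(1+E_{jj})/L)$.

In (a) and (b), the active atoms are $e_0,\dots,e_m$, with unit powers, and $\rho\to0$. By (12), every stationary point has $\|D\|_F,\|\Delta\|_F=O(\rho)$. Suppose all its active weights are positive. Then $K(E-\Delta)K$ has zero diagonal, and its quadratic form is nonpositive on every atom. Hence
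$$\langle E-\Delta,H\rangle\le O(\rho^2)\|H\|_F \tag{14}$$
whenever $H$ is a diagonal matrix plus a nonnegative combination of outer products of atoms. We derive a contradiction from (14).

*Part (a).* Let $m$ be even. Match the indices $1,\dots,m$ in pairs $j\leftrightarrow j'$, and let $\Pi=\sum_je_je_{j'}^T$. Take any positive $\eta\to0$ and put $\nu=2\eta/\sqrt m$. The inactive atoms are
$$e_j\pm e_0+\eta(e_{j'}+w),\qquad 1\le j\le m,$$
where $w$ ranges over a $(1/m)$-net, of size at most $(3m)^m$, of the unit vectors orthogonal to $e_0,e_j,e_{j'}$. Let $\beta_j$ be the total weight of those with index $j$, and let $b=\sum_j\beta_j$.

We first bound the margin. Each inactive atom has $a^T\Pi a=2\eta+O(\eta^2)$, so $\|\Delta\|_F\ge\langle\Delta,\Pi\rangle/\sqrt m\ge(1-o(1))\nu b$. Suppose $\|\Delta\|_F\le\nu$. From $\Delta_{jj'}\ge\eta\beta_j-\eta^2b$ we get $\beta_j=o(1)$. The diagonal of $\Delta$ then gives $\gamma_j=1+o(1)$ for $1\le j\le m$, and $\gamma_0=1-b+o(1)$. Failure to localize therefore requires $b\ge1-o(1)$. Hence $\mu\ge(1-o(1))\nu$. Moving the weight of $e_0$ evenly onto $2m$ inactive atoms, with both signs for each $j$, and correcting the diagonal shows that $\mu\to0$.

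Take $L=\lceil\alpha m^2/(4\nu^2)\rceil$. Form $W$ from $(\sqrt m/\rho)E$ by zeroing row and column $0$, the diagonal, and the entries $(j,j')$. By (13), $\|W\|=O(1)$ and $\|We_j\|=1+o(1)$ for $j\ge1$. Let $w_j$ be the net point nearest to $We_j/\|We_j\|$. The matrix $\tilde W=\sum_jw_je_j^T$ satisfies $\|\tilde W-W\|=o(1)$.

Average the outer products of the corresponding atoms over the two signs, sum over $j$, and divide by $\eta$. Up to a diagonal matrix, the result is
$$2\Pi+\tilde W+\tilde W^T+\eta(\Pi+\tilde W)(\Pi+\tilde W)^T,$$
which is within $o(\sqrt m)$ of $2(\Pi+W)$ in Frobenius norm. So (13) and (14) give
$$(1-o(1))\rho\sqrt m\ \le\ \langle\Delta,\Pi+W\rangle\ \le\ (4+o(1))\eta b .$$
The last step uses $a^TWa\le(2+o(1))\eta$ for each inactive atom. Thus $b\ge(1-o(1))/\sqrt\alpha$, which contradicts $b\le\Sigma_{00}=1+o(1)$.

*Part (b).* Let $m$ be odd. Orient the complete graph on $1,\dots,m$ so that in-degrees equal out-degrees. Put $\theta=m^{-1/8}$ and $\nu=2/(\theta^2m)$. For each arc $(j,l)$, include the inactive atom $e_j-e_l+\theta e_0$, with weight $\gamma_{jl}$. No other atom contributes to entry $(j,l)$, so (ii) holds and $\Delta_{jl}=-\gamma_{jl}$.

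With $b=\sum\gamma_{jl}$, Cauchy–Schwarz gives $\|\Delta\|_F\ge\nu\theta^2b$. If $\|\Delta\|_F\le\nu$, the weights at each vertex sum to at most $\sqrt m\,\nu=o(1)$, and $\gamma_0=1-\theta^2b+o(1)$. As before, $\mu\ge(1-o(1))\nu$.

Take $L=\lceil\alpha m^2/(2\pi\nu^2)\rceil$. Let $H$ be the sum of the outer products over arcs with $E_{jl}<0$, with its diagonal removed. Given row $j$ of $Y$, the signs of the $E_{jl}$ are independent and fair. The degrees balance, so $\mathbb EH_{0j}^2\le\theta^2m/4$, and row $0$ of $H$ has norm $o(m)$ in probability. Now (14) gives
$$b\ge\sum_{\text{arcs}}\max(-E_{jl},0)-o(\rho m)=(1+o(1))\frac{\rho m}{2\sqrt{2\pi}} .$$
Indeed, each summand has mean $(1+o(1))/\sqrt{2\pi L}$. Summands on disjoint arcs are independent, so the sum has variance $O(m^3/L)$. Thus $\theta^2b\ge(1-o(1))/\sqrt\alpha$, which contradicts $\theta^2b\le\Sigma_{00}=1+o(1)$.

*Part (c).* Let $m$ be even, $L=\lceil\alpha m^2/2\rceil$ and $\rho=\sqrt{2/\alpha}$. Name the coordinate vectors $e_1,\dots,e_m,g_1,g_2$. The $2m$ active atoms, each of power $1/2$, are $e_j\pm\sqrt{2/m}\,g_p$, with $p=1$ for $j\le m/2$ and $p=2$ otherwise. The inactive atoms are
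$$e_j+\frac{\rho}{2\sqrt m}\,w\pm\sqrt{6/m}\;g_p,\qquad j\le m,\quad p\in\{1,2\},$$
where $w$ ranges over a $(1/m)$-net of the unit sphere of $\mathbb R^m$.

The quadratic form $\operatorname{diag}(-\frac2mI_m,I_2)$ vanishes on active atoms and, for large $m$, is positive on inactive ones. The active outer products are linearly independent. So only $\gamma^\circ$ produces $\Sigma_0$, and $\mu>0$.

The last $2\times2$ block of $\Sigma(\gamma)$ is diagonal, say $\operatorname{diag}(c_1,c_2)$. We show that the cost on the wall $c_1=c_2$ exceeds its value at a point on each side. Let $\varphi(\lambda)=\log\lambda+1/\lambda-1$. When $\|\Delta\|_F$ and $\|K\|$ are bounded, the identity $D=-\Delta+\Delta^2K$ gives
$$\ell(\Sigma)-\ell(I)=\sum_i\varphi(\lambda_i(\Sigma))-\langle E,\Delta\rangle+o(1). \tag{15}$$
They are bounded whenever $\ell(\Sigma)\le\ell(I)$, since then $\sum_i\varphi(\lambda_i(R^{-1}\Sigma))=\ell(\Sigma)-\ell(R)\le\ell(I)-\ell(R)=O(1)$.

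Consider such a $\Sigma$ on the wall, and let $m\beta$ be its total inactive weight. The leading $m\times m$ block has trace $m+O(\sqrt m)$, so all weights sum to $(1+o(1))m$. Hence $\beta\le1+o(1)$ and $c_1=c_2=1+2\beta+o(1)$. The leading block of $\Delta$ has the form
$$\operatorname{diag}(t)+\frac\rho{2\sqrt m}\sum_j(e_jv_j^T+v_je_j^T)+Q,$$
where $\sum_j\|v_j\|\le m\beta$, $Q\succeq0$ and $\operatorname{tr}Q=O(1)$. Comparing diagonals gives $\sum_j|t_j|=O(\sqrt m)$. The rest of $\Delta$ has rank at most four. So (13) yields $\langle E,\Delta\rangle\le\rho^2\beta+o(1)$.

By interlacing, the two largest eigenvalues of $\Sigma$ contribute at least $2\varphi(1+2\beta)-o(1)$ to (15). Among the other eigenvalues of $\Delta$, let $x$ be the Euclidean norm of those with modulus at most $m^{-1/4}$. They contribute $x^2/2+o(1)$. The eigenvalues not counted in $x$ have absolute sum $O(m^{1/4})$, so $\langle E,\Delta\rangle\le\rho x+o(1)$. Minimizing $x^2/2-\rho\min(x,\rho\beta)$ over $x\ge0$, we obtain
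$$\ell(\Sigma)-\ell(I)\ge\psi(\beta)-o(1),\qquad \psi(\beta)=2\varphi(1+2\beta)+\rho^2(\beta^2/2-\beta).$$
Since $\varphi'\le1/4$ and $\rho^2>2$, we have $\psi'<0$ on $[0,1/2]$. Also $\psi'(1)>0$. So $\psi$ has a minimizer $\beta_*\in(1/2,1)$ on $[0,1]$, with $\psi(\beta_*)<0$. The whole wall thus has cost at least $\ell(I)+\psi(\beta_*)-o(1)$.

Now let $E'$ be the leading block of $E$, and let $w_j$ be the net point nearest to $E'e_j/\|E'e_j\|$. Give each active atom weight $(1-\beta_*)/2$. For each $j$, give the atoms built from $w_j$ total weight $\beta_*/2+s$ for $p=1$ and $\beta_*/2-s$ for $p=2$, split evenly between the signs. The resulting $\Sigma$ is block diagonal. By (13), its leading block is within $o(1)$ of $I+\beta_*E'$ in Frobenius norm. By (15),
$$\ell(\Sigma)-\ell(I)=\varphi(1+2\beta_*+6s)+\varphi(1+2\beta_*-6s)+\rho^2(\beta_*^2/2-\beta_*)+o(1).$$
The function $\varphi$ is strictly concave on $(2,\infty)$. For a small fixed $s\ne0$ of either sign, this value is therefore below $\psi(\beta_*)$ by a constant. So the minimizers of $\mathcal L$ on $\{c_1\ge c_2\}$ and on $\{c_1\le c_2\}$ lie off the wall, and both are local minima. □

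### B. Comparison With Earlier Guarantees

Unlike [4]–[7], Theorem 1 applies to the point that the iteration actually returns. Unlike [4], [5], it imposes no sparsity constraint and needs no prior information on the powers. The uniqueness argument of [9] confines the stationary points to a region where $\ell$ is convex. Lemma 3 does not need this, and Theorem 2(c) shows that its constant $\sqrt2$ is exact.

Our thresholds are worst-case statements about M-SBL. For random dictionaries, the combinatorial estimator of [5] can need far fewer snapshots. On the dictionary of Theorem 2(b), each $\gamma_i$ is a linear function of $\Sigma$ with norm $O(1/\nu)$. By (10), applying these functions to $R$ localizes from $O(\nu^{-2}\log N)$ snapshots. M-SBL still fails there with order $N/\log N$ times as many.

## V. Conclusion

M-SBL localizes more sources than sensors from finitely many noisy snapshots whenever the margin is positive. To first order, the worst case over dictionaries requires $d/(2\mu^2)$ snapshots for support recovery and $d$ for a unique stationary covariance. Within the smaller class satisfying (ii), we have shown that the recovery constant lies between $1/\pi$ and $1/2$. Its exact value remains open.
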